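# The number of rounds needed to estimate the index coefficients under communication or local privacy constraints

Claude

*Autonomous unpublished manuscript*

Keywords: single-index model, average derivative, iterations, interactive protocols, local differential privacy, minimax rate.

AMS Subject Classification. Primary 62G05; Secondary 62C20, 62G20, 68P27.

**Abstract**

We consider a $d$-dimensional single-index model with a bounded response, a link with $s\ge2$ bounded derivatives, a non-vanishing average derivative, and an unknown design density bounded away from zero and infinity. Each of $n$ users holds one observation and may release $\log_2B$ bits, or spend a local privacy budget $\ln B$, over $r$ rounds of interaction. For an explicit integer $m=\log_sd+O(1)$ and explicit exponents $\alpha_1<\dots<\alpha_m<1/2$, the minimax rate for the index is $(nB)^{-\alpha_r}+n^{-1/2}$ for all $r\le m$ and $B\ge2$. With $m+2$ rounds it is $n^{-1/2}$. For fixed $B$, the least number of rounds that allows $\sqrt n$-consistency is therefore $m+1$ or $m+2$. The rates are attained by iterative improvement of the average derivative estimator.

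## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with values in $[-1,1]^d\times[-1,1]$, $d\ge2$, such that

$$\mathbf E(Y\mid X=x)=f(x)=g(x^T\theta^*). \tag{1.1}$$

The link $g$, the unit vector $\theta^*$ and the density of $X$ are unknown. Fix a continuously differentiable probability density $W$ supported in $\{|x|\le1/2\}$. The average derivative

$$\beta^*=\int\nabla f\;W\,dx=-\int f\,\nabla W\,dx \tag{1.2}$$

is a multiple of $\theta^*$.

Estimating such an average is the direct method of Stoker (1986) and Powell et al. (1989). It avoids the non-convex optimization required by M-estimators (Ichimura, 1993), but its classical theory needs a very smooth design density. Hristache, Juditsky and Spokoiny (2001) removed this requirement by iterating. A rough estimate of $\theta^*$ is used to flatten the smoothing windows, the flatter windows give a better estimate, and so on until the rate $n^{-1/2}$ is reached. Related iterations underlie the multi-index methods of Hristache, Juditsky, Polzehl and Spokoiny (2001), Xia et al. (2002) and Dalalyan et al. (2008).

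Hristache, Juditsky and Spokoiny noted that their method needs one improvement step for $d\le4$ and several for larger $d$. We ask whether iteration is forced by the estimation problem itself, and how much of it is forced. The question has a precise meaning when the observations belong to separate users who can reveal only a limited amount about them. An iteration is then a *round*: a server broadcasts what it has learned, and the users reply.

Suppose that each user may send $\log_2B$ bits, or has a local differential privacy budget $\ln B$. For a link with $s\ge2$ bounded derivatives, define

$$a_0=0,\qquad a_k=\frac{s\,\bigl(1+(d-1)a_{k-1}\bigr)}{2s+d},\qquad \alpha_k=\min\Bigl\{a_k,\frac s{2s+1}\Bigr\}, \tag{1.3}$$

$$m=\min\Bigl\{k:\ a_k\ge\frac1{2s}\Bigr\}. \tag{1.4}$$

The integer $m$ is finite because $a_k-a_{k-1}\ge s(1-3a_{k-1})/(2s+d)$. It equals $\log_sd+O(1)$ as $d\to\infty$.

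Assume that $|\beta^*|$ is bounded below and that the design density is bounded above and below. We prove that the minimax error of $r$-round protocols is of exact order $(nB)^{-\alpha_r}+n^{-1/2}$ for every $r\le m$, and that $m+2$ rounds give $n^{-1/2}$ with one private bit per user. Thus, for fixed $B$, no procedure of any kind is $\sqrt n$-consistent with fewer than $\log_sd-O(1)$ rounds, and each of the first $m$ rounds gains a power of $n$. At the single value $r=m+1$ our bounds match only for some $d$. For $s=2$ and $d=16$ they do, and the optimal errors after one, two, three and four rounds are of order $n^{-1/10}$, $n^{-1/4}$, $n^{-2/5}$ and $n^{-1/2}$.

Interaction does not improve locally private rates in many classical problems (Duchi et al., 2018; Rohde and Steinberger, 2020). It is known to help in certain learning and optimization tasks (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020) and in sparse mean estimation (Acharya et al., 2022). Joseph et al. (2020) separate consecutive numbers of rounds for pointer chasing, a problem designed for that purpose. Closest to our work is Butucea et al. (2023), where two rounds improve on one for the integral of a squared density. We know of no earlier result of this kind for a standard semiparametric parameter in which the number of rounds needed is unbounded.

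Several ingredients are borrowed. The flattened windows come from Hristache, Juditsky and Spokoiny (2001). The messages use local hashing (Bassily and Smith, 2015; Wang et al., 2017). The information in one message is bounded by chi-square contraction, as in Acharya et al. (2020); see also Barnes et al. (2020). Hiding a parameter behind correlated fluctuations of two nuisance functions is an idea used by Robins et al. (2009), and Aronow and Lopatto (2026) study the effect of a rough design on another functional. The main new element is a nested construction in which each layer of fluctuations hides the *location* of the next layer for one more round.

Section 2 describes the algorithm, and Section 3 states the results. Section 4 evaluates them for twice differentiable links. Section 5 contains the proofs.

## 2 Algorithm description

Throughout, $B\ge2$ and $N=nB$.

### 2.1 The idea

This subsection is informal. Suppose that a direction $\vartheta_0$ within $\rho$ of $\theta^*$ is available. On a box of thickness $h$ along $\vartheta_0$ and width $h/\rho$ across it, $x^T\theta^*$ varies by $O(h)$. So $f$ is a polynomial there, up to an error $O(h^s)$. There are $D\asymp h^{-d}\rho^{d-1}$ such boxes. From hashed messages, the server can estimate the mean of any bounded piecewise polynomial function on them with variance of order $1/n+D/N$.

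A single box may be much too noisy for a local fit. However, the server can regroup the boxes into slabs orthogonal to any direction near $\vartheta_0$, and it can improve that direction without contacting the users again. The balance $h^{2s}=D/N$ with $\rho=N^{-a_{k-1}}$ gives the recursion (1.3). Once $\rho\le h$, there are about $1/h$ boxes and the balance stalls at $N^{-s/(2s+1)}$. A final one-step correction then reaches $n^{-1/2}$.

To see why nothing is faster, let the design density oscillate along the index at a frequency $K$. The link may oscillate at the same frequency with amplitude $K^{-s}$. The product of the two oscillations has a non-oscillating part, which can cancel the effect of turning the index by an angle $K^{-s}$. What is left of the turn sits at frequency $K$ in the direction of the index. A protocol cannot aim at this frequency before it has located it. One such layer is used against each round.

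### 2.2 Estimation procedure

**Grids.** Let $\vartheta_0$ be a unit vector and $0<h\le\rho\le1$. Tile $\mathbb R^d$ with congruent rectangular boxes that have one edge of length $h/(12d)$ parallel to $\vartheta_0$ and $d-1$ edges of length $h/(12d\rho)$. The grid $\mathcal G(\vartheta_0,h,\rho)$ consists of the boxes, called cells, that meet $\{|x|\le3/4\}$. They lie in the unit ball, and each has volume $1/D$, where

$$D=(12d)^dh^{-d}\rho^{d-1}. \tag{2.1}$$

**Reports.** On each cell use affine coordinates that map it onto $[-1,1]^d$. Let $e_1,\dots,e_T$ list the monomials of degree at most $2s$ in these coordinates, together with their products with $y$.

A user whose $X$ lies in a cell $\mathsf c$ draws $\nu$ uniformly from $\{1,\dots,T\}$, and then a sign $\varsigma$ with mean $e_\nu(X,Y)$. The user's symbol is $\xi=(\mathsf c,\nu,\varsigma)$. Outside the grid it is $\xi=\emptyset$.

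Let $A=\lfloor B\rfloor$. Each user has an independent, public, uniformly random map $H$ from symbols to $\{1,\dots,A\}$. With probability $1/3$ the user sends $\zeta=H(\xi)$, and otherwise a uniform element of $\{1,\dots,A\}$. The message takes at most $B$ values, and its likelihood ratios are at most $1+A/2\le B$.

Let $\varphi(x,y)$ equal $\sum_\nu\varphi_{\mathsf c\nu}e_\nu$ on each cell $\mathsf c$ and vanish off the grid. Put $w(\mathsf c,\nu,\varsigma)=T\varsigma\varphi_{\mathsf c\nu}$ and $w(\emptyset)=0$. Given a batch of users, let $\widehat{\mathbf E}\varphi$ be the average over the batch of

$$\frac3{1-1/A}\sum_{\xi'}w(\xi')\Bigl(\mathbf 1\{H(\xi')=\zeta\}-\frac1A\Bigr). \tag{2.2}$$

This estimate is linear in $\varphi$.

**Fits.** A fit uses disjoint windows $S_j$, each a union of cells, and vectors of functions $\psi_j$ that vanish off $S_j$. There are two kinds.

(a) In a *pilot fit*, $\rho=1$, the windows are single cells, and $\psi_j=\mathbf 1_{S_j}$.

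(b) In a *slab fit along a unit vector $\vartheta$*, the window $S_j$ is the union of the cells whose centres $x_{\mathsf c}$ satisfy $jh\le x_{\mathsf c}^T\vartheta<(j+1)h$. On $S_j$, the vector $\psi_j$ lists the monomials of degree less than $s$ in $(x^T\vartheta-jh)/h$ and in orthonormal coordinates on $\vartheta^\perp$.

Only windows that meet the support of $W$ are kept. Set

$$\widehat V_j=\widehat{\mathbf E}\,\psi_j\psi_j^T,\qquad \widehat Z_j=\widehat{\mathbf E}\,y\psi_j,\qquad \widehat\eta_j=\widehat V_j^{-1}\widehat Z_j,\qquad L_j=-\int\nabla W\,\psi_j^T\,dx,$$

$$\widehat\beta=\sum_jL_j\widehat\eta_j,\qquad \chi(x,y)=\sum_jL_j\widehat V_j^{-1}\psi_j(x)\bigl(y-\psi_j(x)^T\widehat\eta_j\bigr).$$

The output of the fit is $\widehat\beta/|\widehat\beta|$. Undefined expressions are given arbitrary values.

Put $J=\lceil\log_2(2d)\rceil$ and

$$h_k=\max\{N^{-\alpha_k/s},\,n^{-1/(2s)}\},\qquad \rho_1=1,\qquad \rho_k=\max\{h_k,\,C_{k-1}h_{k-1}^s\}\quad(k\ge2).$$

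The constants $C_k$, and $C_\chi$ below, are chosen in Section 5. The users are divided into a fixed number of batches of nearly equal size. Each batch is used once.

**Algorithm 1** ($r$ rounds).

1. Let $\widehat\theta_0$ be any unit vector. During round 1, one batch reports on $\mathcal G(\widehat\theta_0,n^{-1/(4d)},1)$. Let $\vartheta$ be the output of its pilot fit.
2. For $k=1,\dots,r$:
   - during round $k$, $J$ batches report on $\mathcal G(\widehat\theta_{k-1},h_k,\rho_k)$;
   - for each of these batches in turn, the server replaces $\vartheta$ by the output of that batch's slab fit along $\vartheta$;
   - the server sets $\widehat\theta_k=\vartheta$.

**Algorithm 2** (two further rounds, given a direction $\vartheta$ and a bandwidth $h$).

1. One batch reports on $\mathcal G(\vartheta,h,h)$. The server computes $\widehat\beta$ and $\chi$ from the slab fit along $\vartheta$, and clips the coordinates of $\chi$ to $[-C_\chi,C_\chi]$.
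2. For $l=1,\dots,d$, each user of a new batch sends a sign with mean $\chi_l(X,Y)/(3C_\chi)$. Let $\overline\chi_l$ be $3C_\chi$ times the average of these signs. Output $(\widehat\beta+\overline\chi)/|\widehat\beta+\overline\chi|$.

The last messages are single bits with likelihood ratios at most $2$.

## 3 Main result

Fix an integer $s\ge2$ and constants $C_p>1$, $C_g\ge1$ and $0<G_0\le1/10$. Let $\mathcal P$ be the class of laws of $(X,Y)$ that obey (1.1) and Assumptions 1–3.

**Assumption 1.** We have $|Y|\le1$. The density $p$ of $X$ with respect to the uniform law on $[-1,1]^d$ satisfies $C_p^{-1}\le p\le C_p$.

**Assumption 2.** The link satisfies $|g^{(l)}|\le C_g$ on $\mathbb R$ for $1\le l\le s$.

**Assumption 3.** We have $|\beta^*|\ge G_0$, and the sign of the index is fixed by $\theta^*=\beta^*/|\beta^*|$.

An *$r$-round protocol* works as follows. In round $k$ the users simultaneously send messages from countable alphabets. User $i$ uses a kernel $Q_{ik}(\zeta\mid X_i,Y_i)$, which may depend on public randomness and on all messages of earlier rounds. A user may speak in every round. The estimate $\widehat\theta$ is any function of the messages and the public randomness.

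**Assumption 4.** Put $B_{ik}=\sum_\zeta\sup_{x,y}Q_{ik}(\zeta\mid x,y)$. Along every transcript, $\prod_{k\le r}B_{ik}\le B$ for each $i$.

The quantity $\ln B_{ik}$ is the maximal leakage of Issa et al. (2020). A message of $b$ bits has $B_{ik}\le2^b$. An $\varepsilon$-locally differentially private message, meaning one whose likelihood ratios are at most $e^\varepsilon$, has $B_{ik}\le e^\varepsilon$. So Assumption 4 covers both a total of $\log_2B$ bits and a total privacy budget $\ln B$.

Let $R_r(n,B)$ be the infimum of those $\delta$ for which some $r$-round protocol satisfying Assumption 4 has

$$\sup_{\mathcal P}\mathbf P\bigl(|\widehat\theta-\theta^*|>\delta\bigr)\le1/4 .$$

In the three theorems, $n\ge n_0$, and $B\ge2$ may depend on $n$. The number $n_0$, the constants $c,C>0$ and the constants implicit in $\asymp$ depend on neither $n$ nor $B$.

**Theorem 1** *Under Assumptions 1–4, with $\alpha_r$ and $m$ defined in (1.3) and (1.4),*

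$$R_r(n,B)\asymp(nB)^{-\alpha_r}+n^{-1/2}\quad\text{for }1\le r\le m,$$

$$R_r(n,B)\asymp n^{-1/2}\quad\text{for }r\ge m+2 .$$

*The upper bounds are attained by Algorithms 1 and 2. There each user sends one message, which takes at most $B$ values and is also $\ln B$-locally differentially private.*

**Theorem 2** *Under the same assumptions, put*

$$a_-=\max\Bigl\{\frac s{2s+1},\ sa_{m-1}\Bigr\},\qquad a_+=\max\Bigl\{\frac s{2s+1},\ \frac{s\,(1+(d-1)a_{m-1})}d\Bigr\}.$$

*Then*

$$c\bigl((nB)^{-a_+}+n^{-1/2}\bigr)\le R_{m+1}(n,B)\le C\bigl((nB)^{-a_-}+n^{-1/2}\bigr).$$

**Corollary 1** *Fix $B\ge2$, and let $r^*$ be the least $r$ for which $R_r(n,B)=O(n^{-1/2})$. Then $r^*\in\{m+1,m+2\}$, and $r^*=m+2$ whenever*

$$2s\bigl(1+(d-1)a_{m-1}\bigr)<d. \tag{3.1}$$

*For fixed $s$ we have $r^*=\log_sd+O(1)$ as $d\to\infty$. Condition (3.1) fails for only $O(\log^2d_0)$ of the dimensions $d\le d_0$.*

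No fixed amount of smoothness of the design removes the need for many rounds. For an integer $t\ge0$, let $\mathcal P_t\subset\mathcal P$ consist of the laws for which all partial derivatives of $p$ of orders $1,\dots,t$ are bounded by $1$. Thus $\mathcal P_0=\mathcal P$. Define $R_r^{(t)}$ like $R_r$, with $\mathcal P_t$ in place of $\mathcal P$.

**Theorem 3** *Under Assumptions 1–4, for all $r\ge1$ and $t\ge0$,*

$$R_r^{(t)}(n,B)\ge c\,(nB)^{-2(s+t)^r/d}.$$

*Hence, for fixed $B$, the rate $n^{-1/2}$ over $\mathcal P_t$ requires at least $\log_{s+t}(d/4)$ rounds.*

### 3.1 Comments

Theorem 1 gives the exchange rate between rounds and bits. For $r\le m$, the rate $n^{-1/2}$ is attainable if and only if each user may send at least

$$\Bigl(\frac1{2\alpha_r}-1\Bigr)\log_2n-O(1)$$

bits. For one round this is $\frac d{2s}\log_2n-O(1)$, the cost of sending every coordinate of $X$ to precision $n^{-1/(2s)}$. Above this level the constraint no longer affects the rate.

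The rounds are the price of not knowing the design. If $p$ is known, then $\beta^*=-2^d\,\mathbf E[Y\nabla W(X)/p(X)]$ is the mean of a known bounded function. One round of single bits then estimates it at the rate $n^{-1/2}$.

The lower bounds hold for all protocols, whatever their computational cost. They use binary responses and strictly increasing links, so they also apply to the monotone binary response model.

Some questions are left open. The exponents in Theorem 2 coincide when $(2s+1)(1+(d-1)a_{m-1})\le d$, and they always differ by at most $s/d$, but we do not determine $R_{m+1}$ in general. When (3.1) fails, $r^*$ is determined only to within one. The dimension is fixed, and the constants depend on it. The protocols use $s$ and the constants of the class. We do not treat the submodel with Gaussian errors of known variance.

## 4 The case of a twice differentiable link

Let $s=2$, the smoothness assumed by Hristache, Juditsky and Spokoiny (2001). Evaluating (1.3), (1.4) and (3.1) gives the following values.

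| $d$ | 2–4 | 5–8 | 9–16 | 17–20 | 21–44 |
|---|---|---|---|---|---|
| $m$ | 1 | 2 | 2 | 3 | 3 |
| $r^*$ | 2 or 3 | 3 or 4 | 4 | 4 or 5 | 5 |

For $d=16$ the two bounds of Theorem 2 agree, so the answer is complete.

| rounds | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| minimax error for fixed $B$ | $n^{-1/10}$ | $n^{-1/4}$ | $n^{-2/5}$ | $n^{-1/2}$ |
| bits per user for the rate $n^{-1/2}$, up to $O(1)$ | $4\log_2n$ | $\log_2n$ | $\frac14\log_2n$ | 1 |

They also agree for $d=36$. There the successive exponents are $1/20$, $11/80$, $93/320$, $2/5$ and $1/2$.

## 5 Proofs

The letter $C$ denotes constants that do not depend on $n$, $B$ or the law in $\mathcal P$.

### 5.1 Proof of Theorems 1–3 and Corollary 1

The upper bounds rest on the following property of a single fit.

**Proposition 1** *Let a batch containing a fixed fraction of the users report on a given grid $\mathcal G(\vartheta_0,h,\rho)$ with $h\le1/20$. Put $\sigma^2=1/n+D/N$. Consider either*

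*(a) the pilot fit, with $v=h^d$ and $\omega=h$; or*

*(b) the slab fit along a given $\vartheta$ such that $|\vartheta-\vartheta_0|\le2\rho$, with $v=h$ and $\omega=(h+|\vartheta-\theta^*|)^s$.*

*There are a constant $C_\chi$ and an event $\Omega$ with $\mathbf P(\Omega^c)\le C\sigma^2/v^2$ on which all $\widehat V_j$ are invertible and $\sup|\chi|\le C_\chi$. Moreover,*

$$\mathbf E\,|\widehat\beta-\beta^*|\mathbf 1_\Omega\le C(\omega+\sigma+\sigma^2/v), \tag{5.1}$$

$$\mathbf E\,|\widehat\beta+P\chi-\beta^*|\mathbf 1_\Omega\le C(\omega+\sigma^2/v), \tag{5.2}$$

*where $P\chi$ is the mean of $\chi$ at a new observation.*

The lower bounds come from the next statement.

**Proposition 2** *Let $t\ge0$ be an integer and let $0=b_0<b_1\le\dots\le b_r$. Suppose that*

$$(2s+1)b_k+(d-1)\bigl(b_k-(s+t)b_{k-1}\bigr)_+\ge1,\qquad1\le k\le r, \tag{5.3}$$

$$b_k+(d-1)\bigl(b_k-(s+t)b_{k-2}\bigr)_+\ge1,\qquad2\le k\le r. \tag{5.4}$$

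*Then $R_r^{(t)}(n,B)\ge cN^{-(s+t)b_r}$ for all $n\ge n_0$ and $B\ge2$.*

The propositions are proved in Sections 5.2 and 5.3.

**Upper bounds.** Algorithm 1 makes a bounded number of fits. Each uses a batch whose observations are independent of its grid and its windows. We have $\bigl|\beta/|\beta|-\theta^*\bigr|\le2|\beta-\beta^*|/G_0$. Hence, by (5.1) and Markov's inequality, a fit with $\sigma/v\to0$ has error at most $C(\omega+\sigma)$ outside an exceptional event. By enlarging $C$ and $n_0$, we make the total probability of these events at most $1/8$. We argue outside them.

For the pilot fit, $v=n^{-1/4}$ and $\sigma^2\le Cn^{-3/4}$. Its error is therefore at most $Cn^{-1/(4d)}$.

We now show by induction on $k$ that, for suitable constants $C_k$,

$$|\widehat\theta_k-\theta^*|\le C_kh_k^s. \tag{5.5}$$

Since $n^{-1/2}\le h_k$, we have $\rho_k\le C\max\{h_k,N^{-\alpha_{k-1}}\}$. If the maximum is $h_k$, then $D\le C/h_k\le CNh_k^{2s}$, because $\alpha_k\le s/(2s+1)$. Otherwise $\alpha_{k-1}<\alpha_k/s$, so $\alpha_{k-1}=a_{k-1}$. Then (2.1) and $\alpha_k\le a_k$ again give

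$$D\le Ch_k^{-d}N^{-(d-1)a_{k-1}}\le CNh_k^{2s}.$$

In both cases $\sigma\le Ch_k^s$. Also $\sigma/h_k\to0$, uniformly in $B$.

Let $\tau_i$ be the error of $\vartheta$ after $i$ slab fits in round $k$. By the pilot bound or the induction hypothesis, $\tau_0\le Cn^{-1/(4d)}$. As long as $|\vartheta-\widehat\theta_{k-1}|\le2\rho_k$, Proposition 1 gives

$$\tau_{i+1}\le C(\tau_i+h_k)^s. \tag{5.6}$$

For $k=1$ the proviso is automatic. For $k\ge2$ we have $\tau_0\le\rho_k$. For large $n$, the inequality $\tau_i\le\rho_k$ implies $\tau_{i+1}\le C(2\rho_k)^s\le\rho_k$, so the proviso holds at every step. Iterating (5.6) gives $\tau_i\le C(n^{-2^i/(4d)}+h_k^s)$. Since $2^J\ge2d$ and $n^{-1/2}\le h_k^s$, this proves (5.5).

Thus $R_r\le C(N^{-\alpha_r}+n^{-1/2})$ for every $r$. In particular this holds for $r=m+1$, where $a_m>1/(2s+1)$ implies $\alpha_{m+1}=s/(2s+1)$.

Next run Algorithm 2 with $|\vartheta-\theta^*|\le Ch$, where $h\ge n^{-1/(2s)}$ and $h\to0$. Here $\sigma^2\le C/(nh)$. As $s\ge2$, we get $\sigma^2/h^2\le Cn^{-1/4}$ and $\sigma^2/h\le Cn^{-1/2}$. On $\Omega$ the clipping has no effect, and $\overline\chi$ is conditionally unbiased for $P\chi$, with variance $O(1/n)$. By (5.2), the output has error at most $Ch^s$ outside a further event of probability $1/8$.

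Taking $\vartheta=\widehat\theta_m$ and $h=n^{-1/(2s)}$, which is allowed because $\alpha_m\ge1/(2s)$, gives $R_{m+2}\le Cn^{-1/2}$. For $m\ge2$, taking $\vartheta=\widehat\theta_{m-1}$ and $h=\max\{N^{-a_{m-1}},n^{-1/(2s)}\}$ gives $R_{m+1}\le C(N^{-sa_{m-1}}+n^{-1/2})$. All the upper bounds follow.

**Lower bounds.** Take a uniform design, $Y\in\{-1,1\}$, and $f(x)=(x_1+ux_2)/5$ with $u\in\{0,cn^{-1/2}\}$. For small $c$, the two laws of the whole sample are within $1/10$ in total variation. Hence $R_r\ge c'n^{-1/2}$ for every $r$.

Now apply Proposition 2 with $t=0$ and, for $1\le k\le m$,

$$b_k=\frac{\alpha_k}s=\min\Bigl\{\frac{1+(d-1)a_{k-1}}{2s+d},\ \frac1{2s+1}\Bigr\}.$$

This sequence is increasing, and $sb_k=a_k$ for $k<m$. The left side of (5.3) is

$$\max\{(2s+1)b_k,\ (2s+d)b_k-(d-1)a_{k-1}\}=1 .$$

For (5.4), let $2\le k\le m$ and $a=a_{k-1}<1/(2s)$. It is enough to show that $db_k\ge1+(d-1)a_{k-2}=(2s+d)a/s$. This amounts to the two inequalities

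$$sd\,(a^{-1}+d-1)\ge(2s+d)^2,\qquad(2s+d)(2s+1)\,a\le sd .$$

Let $d\ge7$. The first inequality holds because $sd\ge2s+d+2$ and $a^{-1}+d-1\ge2s+d-1$. The second holds because $(\frac1d+\frac1{2s})(2+\frac1s)\le\frac{55}{56}$.

Let $d\le6$. Then $m\ge2$ forces $d>2s(s-1)$, so $s=2$ and $d\in\{5,6\}$. In both cases $m=2$ and $b_2=1/5\ge1/d$, as required. Theorem 1 follows.

For Theorem 2, append $b_{m+1}=a_+/s$ to the sequence. Conditions (5.3) and (5.4) at $k=m+1$ are immediate from the definition of $a_+$.

For Theorem 3, take $b_k=(s+t)b_{k-1}+1/d$. Both conditions hold, and

$$(s+t)b_r=\frac1d\sum_{k=1}^r(s+t)^k\le\frac{2(s+t)^r}d .$$

**Corollary 1.** The first two assertions follow from Theorems 1 and 2, since (3.1) means $a_+<1/2$. Put $q=s(d-1)/(2s+d)$, so that $q<s$ and $q=s-O(1/d)$. Then

$$a_k=\frac s{2s+d}\sum_{j<k}q^j,\qquad 1+(d-1)a_{k-1}=\sum_{j<k}q^j .$$

Hence $a_k\le2s^k/d$ for all $k$, while $a_k\ge1-o(1)$ for $k=\lceil\log_sd\rceil$. This gives $m=\log_sd+O(1)$.

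If (3.1) fails, then $d\le2s\sum_{j<m}q^j<d+2s$. So $d$ lies within $O(\log d)$ of $2s(s^m-1)/(s-1)$. For $d\le d_0$, only $O(\log d_0)$ values of $m$ occur, and the count follows. ∎

### 5.2 Proof of Proposition 1

**Lemma 1** *Let $\varphi$ be as in Section 2.2, with $|\varphi|\le1$ for $|y|\le1$. Suppose that $\varphi$ vanishes outside cells of total volume $V$. Then $\widehat{\mathbf E}\varphi$ is unbiased for $\mathbf E\varphi(X,Y)$, and its variance is at most $CV\sigma^2$.*

**Proof:** By construction, $\mathbf Ew(\xi)=\mathbf E\varphi(X,Y)$. Equivalence of norms on polynomials gives $|w|\le C$. Hence $\mathbf Ew(\xi)^2\le CV$ and $\sum_{\xi'}w(\xi')^2\le CVD$.

Given $\xi$, the term $\xi'=\xi$ of (2.2) has mean $w(\xi)$ and modulus at most $6|w(\xi)|$. Given $\xi$, $H(\xi)$ and $\zeta$, the other indicators in (2.2) are independent Bernoulli variables with mean $1/A$. So (2.2) is unbiased, and its second moment is at most $CV(1+D/A)$. It remains to use $A\ge B/2$ and to average over the batch. ∎

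Put $V_j=\mathbf E\psi_j\psi_j^T$, $Z_j=\mathbf EY\psi_j$ and $\eta_j=V_j^{-1}Z_j$.

**Lemma 2** *In both cases of the proposition, there are at most $C/v$ windows, each has volume at most $Cv$, and they cover the support of $W$. Moreover, $|\psi_j|\le C$ and $|V_j^{-1}|\le C/v$. On each window, $f$ is within $C\omega$ of a linear combination of the entries of $\psi_j$.*

**Proof:** Case (a) is immediate. In case (b), $x^T\vartheta$ varies on a cell by at most $(h+2h\sqrt d)/(12d)\le h/4$. Therefore

$$S_j\subset\{|x|\le1,\ |x^T\vartheta-jh|\le2h\}.$$

A window that is kept has $|jh|\le1/2+2h$. It therefore contains the cylinder

$$\bigl\{(j+\tfrac14)h\le x^T\vartheta\le(j+\tfrac34)h,\quad|x-(x^T\vartheta)\vartheta|\le\tfrac14\bigr\}.$$

In the coordinates that define $\psi_j$, this cylinder is a fixed set with non-empty interior. Assumption 1 then gives $|V_j^{-1}|\le C/h$.

Finally, $|x^T\theta^*-jh|\le2h+|\vartheta-\theta^*|$ on $S_j$. The Taylor polynomial of $g$ of degree $s-1$ at $jh$, evaluated at $x^T\theta^*$, gives the required approximation. ∎

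Lemma 2 gives $|L_j|\le Cv$ and $|\eta_j|\le C$. If $|f-\psi_j^T\eta|\le C\omega$ on $S_j$, then $\eta_j-\eta=V_j^{-1}\mathbf E[\psi_j(f-\psi_j^T\eta)]$ is $O(\omega)$. So $|f-\psi_j^T\eta_j|\le C\omega$ on $S_j$, and (1.2) gives

$$\Bigl|\sum_jL_j\eta_j-\beta^*\Bigr|\le C\omega. \tag{5.7}$$

Put $\epsilon_j=\widehat Z_j-\widehat V_j\eta_j$. By Lemma 1, each of $\widehat V_j-V_j$, $\widehat Z_j-Z_j$ and $\epsilon_j$ has second moment at most $Cv\sigma^2$. Let $\Omega$ be the event that

$$|V_j^{-1}|\,|\widehat V_j-V_j|\le1/2\quad\text{and}\quad|\widehat Z_j-Z_j|\le v\qquad\text{for all }j .$$

Chebyshev's inequality and a union bound give $\mathbf P(\Omega^c)\le C\sigma^2/v^2$. On $\Omega$ we have $|\widehat V_j^{-1}|\le C/v$ and $|\widehat\eta_j|\le C$. The windows are disjoint, so $\chi$ is bounded by a constant.

Since $\widehat\eta_j-\eta_j=\widehat V_j^{-1}\epsilon_j$ and $P\chi=\sum_jL_j\widehat V_j^{-1}V_j(\eta_j-\widehat\eta_j)$, we have on $\Omega$

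$$\widehat\beta-\sum_jL_j\eta_j=\sum_jL_jV_j^{-1}\epsilon_j-\sum_jL_jV_j^{-1}(\widehat V_j-V_j)\widehat V_j^{-1}\epsilon_j,$$

$$\widehat\beta+P\chi-\sum_jL_j\eta_j=\sum_jL_j\widehat V_j^{-1}(\widehat V_j-V_j)\widehat V_j^{-1}\epsilon_j .$$

The sum $\sum_jL_jV_j^{-1}\epsilon_j$ is $\widehat{\mathbf E}$ applied to $\sum_jL_jV_j^{-1}\psi_j(y-\psi_j^T\eta_j)$. This function is bounded and has mean zero, so by Lemma 1 the sum has second moment at most $C\sigma^2$.

On $\Omega$, each of the other two sums on the right is at most $Cv^{-1}\sum_j|\widehat V_j-V_j|\,|\epsilon_j|$. By the Cauchy–Schwarz inequality, this has mean at most $C\sigma^2/v$. Together with (5.7), these bounds prove (5.1) and (5.2). ∎

### 5.3 Proof of Proposition 2

Write $x=(x_1,z)$ with $z\in[-1,1]^{d-1}$. Let $\mu$ be the uniform law on $[-1,1]^d\times\{-1,1\}$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\mu)$. A design density $p$ and a regression function $f$ define the law with $\mu$-density $p(x)(1+yf(x))$. We identify laws with these densities.

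**The prior.** Let $M=\lceil1/b_1\rceil$. Let $\Gamma$ be the set of multi-indices $\gamma$ in $d-1$ variables with $1\le|\gamma|\le M$. Number its elements by distinct integers $l_\gamma\in\{1,\dots,|\Gamma|\}$.

We shall choose a small constant $c_0\in(0,1)$, then large constants $1\le A_1\le\dots\le A_r$ in this order, and finally $n_0$. The constants $C$ below do not depend on these choices. Put $\delta_0=1/(2d)$ and, for $1\le k\le r$,

$$\kappa_k=\lceil A_kN^{b_k}\rceil,\qquad\lambda_k=c_0\kappa_k^{-t},\qquad\delta_k=c_0^2\kappa_k^{-s-t}.$$

Take the following random variables, all independent:

- $\Delta_k$ uniform on $[-\delta_k,\delta_k]^{d-1}$, for $0\le k\le r$;
- $K_k$ uniform on $\{\pi\kappa_k,\pi(\kappa_k+1),\dots,\pi(2\kappa_k-1)\}$, for $1\le k\le r$.

Define $\theta_k=(1,\Delta_0+\dots+\Delta_k)$, $p_0=1$, and

$$\Phi_k(\phi,z)=1+\lambda_k\sum_{\gamma\in\Gamma}z^\gamma\cos(l_\gamma\phi),\qquad p_k(x)=p_{k-1}(x)\,\Phi_k(K_k\,x^T\theta_{k-1},z).$$

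It is essential that $p_k$ does not involve $\Delta_k$. Only the link will depend on the displacement that layer $k$ hides.

A *sum of level $k$* is an expression

$$G(u)=\sum_{\mathbf n}c_{\mathbf n}\exp\bigl(\mathrm i(n_1K_1+\dots+n_kK_k)u\bigr),$$

where $\mathbf n$ runs over the integer vectors with $\max_l|n_l|\le|\Gamma|$. Put $\|G\|=\sum|c_{\mathbf n}|$. Sums of level $0$ are constants. For $k\ge1$ we have $\|G'\|\le C\kappa_k\|G\|$.

**Lemma 3** *For $c_0$ small enough there are real functions $g_0(u)=u/5$, $g_1,\dots,g_r$, where $g_k$ depends only on $(\Delta_l,K_l)_{1\le l\le k}$, with the following properties for $1\le k\le r$.*

*(i) The difference $g_k-g_{k-1}$ is a sum of level $k$, and $\|(g_k-g_{k-1})^{(l)}\|\le Cc_0\kappa_k^{l-s}$ for $0\le l\le s$.*

*(ii) Put $f_k(x)=g_k(x^T\theta_k)$ and $u=x^T\theta_{k-1}$. Uniformly on the cube,*

$$\Phi_k(K_ku,z)\bigl(f_k(x)-f_{k-1}(x)\bigr)=\sum_{0<|l|\le2|\Gamma|}\ \sum_{|\gamma|\le2M}z^\gamma\,T_{l\gamma}(u)\,e^{\mathrm ilK_ku}+O(1/N),$$

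*where the $T_{l\gamma}$ are sums of level $k-1$ with $\|T_{l\gamma}\|\le C\kappa_k^{-s}$.*

The point of (ii) is that the harmonic $l=0$ is absent.

**Proof:** Suppose that $g=g_{k-1}$ has been constructed, and drop the subscript $k$ from $\kappa,\lambda,\delta,K,\Delta,\Phi$. By (i) at the earlier levels, $g'$ is a sum of level $k-1$, and $\|g'\|\le1$ if $c_0$ is small. We look for

$$g_k(u)=g(u)+\sum_{\gamma\in\Gamma}G_\gamma(u)\cos(l_\gamma Ku),$$

where the $G_\gamma$ are real sums of level $k-1$. Put $w=\Delta^Tz$, so that $x^T\theta_k=u+w$. Then $f_k-f_{k-1}=F(u,Ku,z)$, where

$$F(u,\phi,z)=g(u+w)-g(u)+\sum_\gamma G_\gamma(u+w)\cos(l_\gamma\phi+l_\gamma Kw).$$

Regard $\phi$ as a free variable. Since the $l_\gamma$ are distinct, the mean of $\Phi F$ over $\phi\in[0,2\pi]$ is

$$\overline F(u,z)=g(u+w)-g(u)+\frac\lambda2\sum_\gamma z^\gamma G_\gamma(u+w)\cos(l_\gamma Kw).$$

This vanishes at $z=0$. Its Taylor coefficient at $z^\gamma$, $\gamma\in\Gamma$, vanishes if

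$$G_\gamma(u)=-\frac{2\Delta^\gamma}{\lambda\,\gamma!}\,g^{(|\gamma|)}(u)-\sum_{\gamma'}\frac{\Delta^{\gamma-\gamma'}}{(\gamma-\gamma')!}\ \partial_w^{|\gamma-\gamma'|}\bigl[G_{\gamma'}(u+w)\cos(l_{\gamma'}Kw)\bigr]_{w=0}. \tag{5.8}$$

Here $\gamma'$ runs over the elements of $\Gamma$ with $\gamma'\le\gamma$ coordinatewise and $\gamma'\ne\gamma$. We use (5.8) to define $G_\gamma$ by induction on $|\gamma|$. Each differentiation costs at most a factor $C\kappa$, so the same induction gives

$$\|G_\gamma\|\le C\,\frac\delta\lambda\,(\kappa\delta)^{|\gamma|-1}. \tag{5.9}$$

As $\delta/\lambda=c_0\kappa^{-s}$ and $\kappa\delta\le1$, this proves (i).

Since $s\ge2$, we have $\kappa\delta\le1/\kappa\le N^{-b_1}$, and hence $(\kappa\delta)^M\le1/N$. In $\overline F$, expand $g(u+w)$ in $w$ to order $M$, and expand the factor that multiplies $z^\gamma$ to order $M-|\gamma|$. The resulting polynomial in $z$ is zero by (5.8). By (5.9), each remainder is at most $C\delta(\kappa\delta)^M$. Thus $\overline F=O(1/N)$.

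Let $F_M$ be the Taylor polynomial of $F$ in $z$ of degree $M$. By (5.9), $F-F_M=O(1/N)$. Moreover, $F_M$ is a combination of the functions $z^\gamma e^{\mathrm il\phi}$ with $|\gamma|\le M$ and $|l|\le|\Gamma|$. Its coefficients are sums of level $k-1$ with norms at most $C\delta/\lambda$. The mean of $\Phi F_M$ over $\phi$ is $\overline F+O(1/N)=O(1/N)$. Subtracting this mean from $\Phi F_M$ and setting $\phi=Ku$ gives (ii). ∎

We check that these functions define laws in the model. Take the ratios $A_k/A_{k-1}$ large. For fixed $z$, the function $p_k-p_{k-1}$ is then a combination of waves $e^{\mathrm i\upsilon x_1}$ with $\upsilon\in\pi\mathbb Z\setminus\{0\}$. So each $p_k$ integrates to one.

For $c_0$ small, both $p_k$ and $1/p_k$ lie in $(0,\min\{2,C_p\}]$. The derivatives of $p_k$ of orders $1,\dots,t$ are bounded by $1$, because $\lambda_l\kappa_l^t=c_0$. Also $|x^T\theta_k|\le2$ on the cube and $1\le|\theta_k|\le2$. By Lemma 3(i) we may further assume that

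$$|f_k|\le\tfrac12,\qquad\tfrac1{10}\le g_k'\le\tfrac3{10},\qquad|g_k^{(l)}|\le2^{-s}\quad(2\le l\le s).$$

It follows that

$$P=p_r(1+yf_r)$$

belongs to $\mathcal P_t$. Its index is $\theta^*=\theta_r/|\theta_r|$, and its link is $u\mapsto g_r(|\theta_r|u)$.

We shall show that round $k$ cannot distinguish $P$ from

$$P_k=p_k(1+yf_{k-1}).$$

Let $\mathcal F_k$ be generated by $\Delta_0,\dots,\Delta_{k-1}$ and $K_1,\dots,K_k$, and let $\mathcal F_0$ be trivial. Then $P_k$ is $\mathcal F_k$-measurable. The densities $P$ and $P_k$ take values in $[1/4,3]$.

**Lemma 4** *Given $\varrho>0$, the constants $A_1,\dots,A_r$ and $n_0$ can be chosen so that, for all $1\le k\le r$ and every non-random $\varphi\in L^2(\mu)$,*

$$\mathbf E\bigl[\langle\varphi,P-P_k\rangle^2\bigm|\mathcal F_{k-1}\bigr]\le\frac\varrho N\,\|\varphi\|_2^2 .$$

**Proof:** We have

$$P-P_k=\sum_{j=k}^rU_j+\sum_{j=k+1}^rU_j',$$

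where

$$U_j=yp_j(f_j-f_{j-1}),\qquad U_j'=(p_j-p_{j-1})(1+yf_{j-1}).$$

Expand the products, using Lemma 3(ii) for $U_j$. Then $U'_j$, and $U_j$ up to $O(1/N)$, are combinations of at most $C$ functions of the form

$$\mathsf m(x,y)\,e^{\mathrm i\,x^T\Xi},\qquad\Xi=\sum_{l=0}^{j-1}\upsilon_l\theta_l .$$

Here $\mathsf m$ is a monomial, and each $\upsilon_l$ is a combination of $K_1,\dots,K_j$ with bounded integer coefficients. The monomials and the integer coefficients come from a non-random list. The frequency $K_j$ occurs only in $\upsilon_{j-1}$, and its coefficient there is non-zero. The coefficients with which these functions enter are random, but they are bounded by $C\kappa_j^{-s}$ in $U_j$ and by $C$ in $U_j'$.

Consider one such function, with $j\ge k$. Fix all variables except $K_j$ and $\Delta_{k-1}$. These two are independent of $\mathcal F_{k-1}$.

The first coordinate of $\Xi$ lies in $\pi\mathbb Z$, does not depend on $\Delta_{k-1}$, and is different for different values of $K_j$. For fixed $\Delta_{k-1}$, the $\kappa_j$ possible waves are therefore orthonormal. Bessel's inequality gives

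$$\mathbf E\,|\langle\varphi\mathsf m,e^{\mathrm ix^T\Xi}\rangle|^2\le\|\varphi\|_2^2/\kappa_j .$$

The last $d-1$ coordinates of $\Xi$ equal $(\sum_{l\ge k-1}\upsilon_l)\Delta_{k-1}$ plus a vector that does not involve $\Delta_{k-1}$. The scalar factor contains $K_j$ with a non-zero coefficient, so its modulus is at least $\kappa_j$ when $A_j/A_{j-1}$ is large. Given $K_j$, these coordinates thus have a density bounded by $(\kappa_j\delta_{k-1})^{-(d-1)}$. Parseval's identity in $x_1$ and Plancherel's theorem in $z$ bound the same expectation by $C\|\varphi\|_2^2\,\kappa_j^{-1}(\kappa_j\delta_{k-1})^{-(d-1)}$.

The two bounds combine to give

$$\mathbf E\bigl[|\langle\varphi\mathsf m,e^{\mathrm ix^T\Xi}\rangle|^2\bigm|\mathcal F_{k-1}\bigr]\le\frac{C\|\varphi\|_2^2}{D_{jk}},\qquad D_{jk}=\kappa_j\max\{1,\kappa_j\delta_{k-1}\}^{d-1}.$$

As $D_{jk}$ increases with $j$, the left side in the lemma is at most

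$$C\|\varphi\|_2^2\Bigl(\frac1{\kappa_k^{2s}D_{kk}}+\frac{\mathbf 1\{k<r\}}{D_{k+1,k}}+\frac1{N^2}\Bigr).$$

By (5.3), $\kappa_k^{2s}D_{kk}\ge c'A_kN$. By (5.4) at $k+1$, $D_{k+1,k}\ge c'A_{k+1}N$. Here $c'>0$ depends on our choices only through $c_0$ and, for $k\ge2$, $A_{k-1}$. Choosing $A_1,\dots,A_r$ successively large, and then $n_0$, proves the lemma. ∎

Fix a protocol and condition on its public randomness. For user $i$ and round $k$, put

$$\overline Q(\zeta)=\sup_{x,y}Q_{ik}(\zeta\mid x,y),\qquad q_\zeta=Q_{ik}(\zeta\mid\cdot)/\overline Q(\zeta).$$

Then $0\le q_\zeta\le1$ and $\sum_\zeta\overline Q(\zeta)=B_{ik}\ge1$. Let $\ell=\ell_{ik}$ be the product of the functions $q$ that correspond to the messages sent by this user before round $k$. Thus $0\le\ell\le1$ and $\ell_{i1}=1$.

For given parameters, the likelihood of a transcript factorizes over the users. So, given the earlier rounds, the messages of round $k$ are independent, and user $i$ sends $\zeta$ with probability

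$$\overline Q(\zeta)\,\frac{\langle\ell q_\zeta,P\rangle}{\langle\ell,P\rangle}. \tag{5.10}$$

Let $\mathbb P$ be the joint law of the prior variables and the transcript. Define a second joint law $\mathbb H$ with the same prior, in which round $k$ is generated by (5.10) with $P_k$ in place of $P$. The two laws have the same null messages, and we omit these from all sums.

**Lemma 5** *The Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathbb H\,\|\,\mathbb P)\le C\varrho$.*

**Proof:** Fix $i$, $k$, the parameters and the earlier rounds. Put

$$\pi_\zeta=\overline Q(\zeta)\langle\ell q_\zeta,P\rangle,\qquad\pi'_\zeta=\overline Q(\zeta)\langle\ell q_\zeta,P_k\rangle .$$

Their totals are $\Pi=\langle\ell,P\rangle$ and $\Pi'=\langle\ell,P_k\rangle$. The divergence of $\pi'/\Pi'$ from $\pi/\Pi$ is at most the chi-square divergence. The latter equals $(\Pi/\Pi')^2$ times the variance of $\pi'_\zeta/\pi_\zeta$ under $\pi/\Pi$. It is therefore at most

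$$\frac\Pi{\Pi'^2}\sum_\zeta\frac{(\pi'_\zeta-\pi_\zeta)^2}{\pi_\zeta}\le\frac C{\langle\ell,1\rangle}\sum_\zeta\overline Q(\zeta)\,\frac{\langle\ell q_\zeta,P-P_k\rangle^2}{\langle\ell q_\zeta,1\rangle}. \tag{5.11}$$

Under $\mathbb H$, the first $k-1$ rounds depend on the parameters only through $\mathcal F_{k-1}$. Given $\mathcal F_{k-1}$ and these rounds, the remaining parameters still have their prior law, while $\ell$, $q_\zeta$ and $\overline Q$ are fixed. So Lemma 4 applies with $\varphi=\ell q_\zeta$. Since $\|\ell q_\zeta\|_2^2\le\langle\ell q_\zeta,1\rangle$, the conditional mean of (5.11) is at most

$$\frac{C\varrho}N\cdot\frac{B_{ik}}{\langle\ell_{ik},1\rangle}.$$

Put $\mathcal M_k=\bigl(\langle\ell_{ik},1\rangle\prod_{j<k}B_{ij}\bigr)^{-1}$, so that $\mathcal M_1=1$. Under $\mathbb H$, the message $\zeta$ has conditional probability at most $12\,\overline Q(\zeta)\langle\ell q_\zeta,1\rangle/\langle\ell,1\rangle$. Summing over $\zeta$ gives $\mathbf E_{\mathbb H}\mathcal M_{k+1}\le12\,\mathbf E_{\mathbb H}\mathcal M_k$. By Assumption 4,

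$$\mathbf E_{\mathbb H}\frac{B_{ik}}{\langle\ell_{ik},1\rangle}\le B\,\mathbf E_{\mathbb H}\mathcal M_k\le12^{k-1}B .$$

The chain rule, summed over the $n$ users and the $r$ rounds, now gives $\mathrm{KL}(\mathbb H\,\|\,\mathbb P)\le C\varrho\,nB/N=C\varrho$. ∎

Choose $\varrho$ so that the divergence is at most $1/50$. By Pinsker's inequality, $\mathbb H$ and $\mathbb P$ are then within $1/10$ in total variation.

Under $\mathbb H$, the variable $\Delta_r$ is independent of the pair formed by the transcript and the other parameters, because no $P_k$ involves it. It is uniform on a cube of side $2\delta_r$. The map $\Delta_r\mapsto\theta_r/|\theta_r|$ has an inverse with bounded Lipschitz constant. Hence, for a small $c>0$,

$$\mathbb H\bigl(|\widehat\theta-\theta^*|\le c\delta_r\bigr)\le\tfrac12,\qquad\text{so that}\qquad\mathbb P\bigl(|\widehat\theta-\theta^*|>c\delta_r\bigr)\ge\tfrac25 .$$

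The last bound survives averaging over the public randomness, and the prior is carried by $\mathcal P_t$. Since $2/5>1/4$ and $\delta_r\asymp N^{-(s+t)b_r}$, Proposition 2 follows. ∎

## References

Acharya, J., Canonne, C. L., Sun, Z., and Tyagi, H. (2022). The role of interactivity in structured estimation. *Conference on Learning Theory*.

Acharya, J., Canonne, C. L., and Tyagi, H. (2020). Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 66.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Bassily, R. and Smith, A. (2015). Local, private, efficient protocols for succinct histograms. *Symposium on Theory of Computing*.

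Butucea, C., Rohde, A., and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *Annals of Statistics*, 51.

Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *Symposium on Theory of Computing*.

Dalalyan, A., Juditsky, A., and Spokoiny, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. *Journal of Machine Learning Research*, 9.

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113.

Hristache, M., Juditsky, A., Polzehl, J., and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Annals of Statistics*, 29.

Hristache, M., Juditsky, A., and Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. *Annals of Statistics*, 29. Preprint dated May 1998.

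Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics*, 58.

Issa, I., Wagner, A. B., and Kamath, S. (2020). An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66.

Joseph, M., Mao, J., and Roth, A. (2020). Exponential separations in local differential privacy. *Symposium on Discrete Algorithms*.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing*, 40.

Powell, J., Stock, J., and Stoker, T. (1989). Semiparametric estimation of index coefficients. *Econometrica*, 57.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Rohde, A. and Steinberger, L. (2020). Geometrizing rates of convergence under local differential privacy constraints. *Annals of Statistics*, 48.

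Stoker, T. (1986). Consistent estimation of scaled coefficients. *Econometrica*, 54.

Wang, T., Blocki, J., Li, N., and Jha, S. (2017). Locally differentially private protocols for frequency estimation. *USENIX Security Symposium*.

Xia, Y., Tong, H., Li, W. K., and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B*, 64.
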